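# A short proof of well-posedness for the discontinuous sweeping process with prox-regular sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the existence and uniqueness theorem of Adly, Nacry and Thibault for the perturbed sweeping process in a Hilbert space. The moving set is $r$-prox-regular and its displacement is bounded by a Radon measure. The perturbation has linear growth and is Lipschitz on bounded sets, with coefficients integrable in time. Approximate solutions are obtained by following the unconstrained flow and projecting at finitely many instants. One elementary inequality shows both that they converge and that their limit is a solution. We recover the original estimates on jumps and velocity. The argument needs only a one-sided bound on the displacement, with atoms smaller than $r$ instead of $r/2$. Uniqueness holds among the solutions whose jumps do not exceed $r$.

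**Mathematics Subject Classification.** 34A60, 49J52, 49J53.

**Keywords and phrases.** Sweeping process, prox-regular set, bounded variation, measure differential inclusion, catching-up algorithm.

## 1. Introduction

Moreau's sweeping process describes a point which must remain in a moving subset $C(t)$ of a Hilbert space $\mathcal H$, and on which the set acts only by normal reactions. When the set may jump and an external field is present, the motion is governed by the measure differential inclusion

$$
(\mathcal P)\quad\begin{cases}-\mathrm du\in N(C(t);u(t))+f(t,u(t))\\ u(T_0)=u_0\in C(T_0).\end{cases}
$$

For convex sets and $f=0$, Moreau [14] solved $(\mathcal P)$ by the *catching-up algorithm*, in which the current position is projected successively on $C(t_1),C(t_2),\dots$ along a subdivision of the time interval.

The algorithm still makes sense for $r$-prox-regular sets, since points at distance less than $r$ from such a set have a projection. Colombo and Goncharov [6] and Bounkhel and Thibault [4] used it for absolutely continuous motions. Edmond and Thibault [9] allowed jumps and set-valued perturbations satisfying a compactness condition. For a single-valued $f$ which has linear growth and is Lipschitz on bounded sets, Adly, Nacry and Thibault ([1], Thms. 5.1 and 6.1) dispensed with compactness. They assume that a positive Radon measure $\mu$ satisfies

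$$
|d_{C(t)}(y)-d_{C(s)}(y)|\le\mu(]s,t])\quad(y\in\mathcal H,\ s\le t),\qquad \sup_{t>T_0}\mu(\{t\})<\frac r2. \tag{1.1}
$$

They obtain a solution, estimates of its jumps and velocity, and uniqueness among the solutions whose largest jump is less than $r/2$. Later work treats truncated variation [16] and integro-differential perturbations [20].

The proof in [1] interpolates the discrete positions with respect to a measure. It compares the interpolants through a chain rule and a Gronwall lemma for measures with atoms. It then identifies the limit by weak compactness, Mazur's lemma and a semicontinuity property of the subdifferential of the distance.

Other approaches are known when $f=0$. Recupero [18] first solves the case of a Lipschitz motion, and then reduces to it by reparametrizing the moving set and filling in its jumps. He needs only a one-sided bound on the displacement and jumps smaller than $r$, so for $f=0$ these two improvements of (1.1) are his. Krejčí, Monteiro and Recupero [11] use step functions and the Kurzweil integral for sets satisfying a uniform interior condition; see also [19]. Garrido and Vilches [10] characterize solutions by an integral inequality tested on continuous selections.

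Our aim is a direct and shorter proof of the full perturbed theorem. It rests on three observations.

- If an approximate solution follows the exact flow of $-f$ between projections, its reaction is a finite sum of normal vectors and no delayed argument appears.
- The inequality satisfied by a normal to $S$ remains true at every point $y\in\mathcal H$, at the sole cost of a term $d_S(y)$ (Lemma 3.1). Consequently, if $w$ is the difference of two approximations staying within $\varepsilon$ of the moving set, then $(\|w\|^2+2r\varepsilon)^{1/2}$ obeys a multiplicative estimate with no remainder.
- The same inequality, summed over $[s,s+\delta]$, passes to the uniform limit. Letting $\delta\downarrow0$ gives the inclusion at atoms and at other points simultaneously.

The existence proof therefore uses none of the tools from [1] listed above, and no reparametrization or selection theorem.

Several ingredients are classical. The subdivisions and the comparison of discontinuous approximations go back to Moreau [14]; see also [12] and, for prox-regular sets, [11]. Alternating two evolutions is Lie–Trotter splitting. Taking limits in a variational inequality is a familiar method [10, 11, 12], as is the use of a regularized norm in Gronwall arguments. Lemma 3.1 is a global form of inequalities from [4]. Related metric inequalities appear in [2], and we claim no priority for the lemma. Our contribution is the way these ingredients are combined.

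Sections 2 and 3 contain the standard facts we use and two short lemmas. Section 4 recalls the meaning of $(\mathcal P)$. Existence is proved in Section 5 and uniqueness in Section 6.

## 2. Notation and preliminaries

We fix a real Hilbert space $\mathcal H$, with closed unit ball $\mathbb B$, and a compact interval $I=[T_0,T]$ with $T_0<T$. Lebesgue measure on $I$ is denoted by $\lambda$, and the distance to a set $S$ by $d_S$. Measurability and integrals of $\mathcal H$-valued mappings are understood in Bochner's sense. We put $1/r=0$ if $r=+\infty$.

### 2.1. Prox-regular sets

Let $S\subset\mathcal H$ be nonempty and closed. A vector $\zeta$ is a *proximal normal* to $S$ at $x\in S$, written $\zeta\in N(S;x)$, if $x$ is a nearest point of $S$ to $x+a\zeta$ for some $a>0$. By expanding squares, this is equivalent to the existence of $\sigma\ge0$ such that

$$
\langle\zeta,y-x\rangle\le\sigma\|y-x\|^2\quad\text{for all }y\in S. \tag{2.1}
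$$

Given $r\in\,]0,+\infty]$, the set $S$ is *$r$-prox-regular* if $d_S(x+a\zeta)=a$ whenever $x\in S$, $\zeta\in N(S;x)$, $\|\zeta\|=1$ and $0<a<r$.

For such a set the proximal, limiting and Clarke normal cones coincide, so our terminology agrees with that of [1]. Moreover, each $x$ with $d_S(x)<r$ has exactly one nearest point $P_S(x)$ in $S$. For both facts see [5, 17]. By definition, $x-P_S(x)\in N(S;P_S(x))$.

### 2.2. Differential measures

A right continuous mapping $z:I\to\mathcal H$ of bounded variation has a *differential measure* $\mathrm dz$, determined by $\mathrm dz([s,t])=z(t)-z(s^-)$. Here $z(s^-)$ is the left limit, and $z(T_0^-):=z(T_0)$. We use two standard facts about a positive Radon measure $\nu$ on $I$.

*Radon–Nikodym theorem* [7, 8]. Suppose that $0\le\kappa\in L^1(\nu)$ and $\|z(t)-z(s)\|\le\int_{]s,t]}\kappa\,\mathrm d\nu$ for all $s\le t$. Then $z$ is right continuous with bounded variation, and $\mathrm dz=\zeta\nu$ for some integrable $\zeta$ with $\|\zeta\|\le\kappa$ $\nu$-a.e.

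*Lebesgue differentiation theorem* (see [15]). Let $g$ be $\nu$-integrable, with values in $\mathbb R$ or $\mathcal H$. For $\nu$-a.e. $s\in I$, the intervals $J_\delta:=[s,s+\delta]\cap I$, $\delta>0$, have positive measure and

$$
\lim_{\delta\downarrow0}\frac1{\nu(J_\delta)}\int_{J_\delta}g\,\mathrm d\nu=g(s). \tag{2.2}
$$

### 2.3. Differential equations

Let $f:I\times\mathcal H\to\mathcal H$ be measurable in $t$. Suppose that, for some $k\in L^1(\lambda)$,

$$
\|f(t,x)\|\le k(t),\qquad\|f(t,x)-f(t,y)\|\le k(t)\|x-y\|\qquad(t\in I,\ x,y\in\mathcal H). \tag{2.3}
$$

By Picard's theorem, for any initial time $s$ and initial value, the equation $\dot x=-f(t,x)$ has a unique solution on $[s,T]$ in the integral sense. By the classical Gronwall inequality, two solutions satisfy

$$
\|x_1(t)-x_2(t)\|\le\|x_1(s)-x_2(s)\|\exp\Big(\int_s^tk\,\mathrm d\lambda\Big)\qquad(t\ge s). \tag{2.4}
$$

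## 3. Preparatory results

In the first lemma, the point $y$ is not required to lie in $S$, or even near $S$.

**Lemma 3.1.** *Let $S$ be $r$-prox-regular, $x\in S$ and $\zeta\in N(S;x)$. Then*

$$
\langle\zeta,y-x\rangle\le\|\zeta\|\Big(\frac{\|y-x\|^2}{2r}+d_S(y)\Big)\quad\text{for all }y\in\mathcal H .
$$

*Proof.* We may assume $\|\zeta\|=1$. Let $0<a<r$ and $c:=x+a\zeta$. Since $d_S(c)=a$,

$$
a-d_S(y)\le\|y-c\|\le\frac{a^2+\|y-c\|^2}{2a}=a-\langle\zeta,y-x\rangle+\frac{\|y-x\|^2}{2a}.
$$

Cancel $a$ and let $a\uparrow r$. $\square$

The second lemma is Moreau's choice of subdivision [14].

**Lemma 3.2.** *Let $m$ be a positive Radon measure on $I$ and let $\varepsilon>0$. There are points $T_0=t_0<\dots<t_p=T$ such that $m(]t_{i-1},t_i[)\le\varepsilon$ for $i=1,\dots,p$.*

*Proof.* The function $F(t):=m(]T_0,t])$ is bounded, nondecreasing and right continuous. Take $T_0$, $T$ and the finitely many points $\min\{t:F(t)\ge j\varepsilon\}$, where $j$ is a positive integer with $j\varepsilon\le F(T)$. For $t_{i-1}<t<t_i$, the interval $]F(t_{i-1}),F(t)]$ contains no multiple of $\varepsilon$, so its length is less than $\varepsilon$. Let $t\uparrow t_i$. $\square$

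## 4. Concept of solution

We use the definition of [1], in which $\mu$ is the measure bounding the displacement of $C(\cdot)$. Two measures are called *equivalent* if they have the same null sets.

**Definition 4.1.** A mapping $u:I\to\mathcal H$ is a *solution* of $(\mathcal P)$ if:

(a) it is right continuous with bounded variation, $u(T_0)=u_0$, and $u(t)\in C(t)$ for all $t\in I$;

(b) for some positive Radon measure $\nu$ equivalent to $\mu+\lambda$, the measure $\mathrm du$ has an integrable density with respect to $\nu$, and

$$
\frac{\mathrm du}{\mathrm d\nu}(t)+f(t,u(t))\frac{\mathrm d\lambda}{\mathrm d\nu}(t)\in-N(C(t);u(t))\quad\nu\text{-a.e. }t\in I. \tag{4.1}
$$

Replacing $\nu$ by an equivalent measure multiplies all densities by the same positive function. This affects neither (4.1) nor the estimate (5.3) below. In the proofs we therefore take $\nu:=\mu+\lambda$, and we write $u'$, $\mu'$, $\lambda'$ for densities with respect to $\nu$.

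## 5. Existence result

Condition (1.1) implies (5.1) below, so the following statement contains Theorem 5.1 of [1].

**Theorem 5.1.** *Let $r\in\,]0,+\infty]$, and let $C(t)\subset\mathcal H$ be $r$-prox-regular for each $t\in I$. Suppose that a positive Radon measure $\mu$ on $I$ satisfies*

$$
d_{C(t)}(x)\le\mu(]s,t])\quad(s\le t,\ x\in C(s)),\qquad\rho_0:=\sup_{t\in]T_0,T]}\mu(\{t\})<r. \tag{5.1}
$$

*Let $f:I\times\mathcal H\to\mathcal H$ be Lebesgue measurable in its first variable, and assume that:*

(i) *there is a nonnegative $\beta\in L^1(\lambda)$ with $\|f(t,x)\|\le\beta(t)(1+\|x\|)$ for all $t\in I$ and $x\in\bigcup_{\tau\in I}C(\tau)$;*

(ii) *for each $\alpha\ge0$ there is a nonnegative $L_\alpha\in L^1(\lambda)$ such that $f(t,\cdot)$ is $L_\alpha(t)$-Lipschitz on $\alpha\mathbb B$ for all $t\in I$.*

*Then, for every $u_0\in C(T_0)$, problem $(\mathcal P)$ has a solution $u$ such that*

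$$
\|u(t)-u(t^-)\|\le\mu(\{t\})\quad\text{for all }t\in\,]T_0,T] \tag{5.2}
$$

*and, for every positive Radon measure $\nu$ equivalent to $\mu+\lambda$,*

$$
\Big\|\frac{\mathrm du}{\mathrm d\nu}(t)+f(t,u(t))\frac{\mathrm d\lambda}{\mathrm d\nu}(t)\Big\|\le\frac{\mathrm d\mu}{\mathrm d\nu}(t)+\|f(t,u(t))\|\frac{\mathrm d\lambda}{\mathrm d\nu}(t)\quad\nu\text{-a.e. }t\in I. \tag{5.3}
$$

*Proof.* We first treat perturbations satisfying (2.3), and then remove this restriction by a cut-off. If $r=+\infty$, we replace it by any real number larger than $\rho_0$. Thus $r$ is finite throughout the proof.

**Case 1.** Assume that $f$ satisfies (2.3). Put $m:=\mu+k\lambda$, fix $\rho\in\,]\rho_0,r[$, and let $0<\varepsilon\le\rho-\rho_0$.

**Step 1. Construction of the approximate solutions.**

Take the nodes $t_0,\dots,t_p$ given by Lemma 3.2 and set $u_\varepsilon(t_0):=u_0$. Once $u_\varepsilon(t_{i-1})\in C(t_{i-1})$ is defined, let $u_\varepsilon$ solve $\dot x=-f(t,x)$ on $[t_{i-1},t_i[$. By (5.1), for $t\in\,]t_{i-1},t_i]$,

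$$
d_{C(t)}(u_\varepsilon(t^-))\le\mu(]t_{i-1},t])+\int_{t_{i-1}}^t\|f(s,u_\varepsilon(s))\|\,\mathrm ds\le m(]t_{i-1},t]). \tag{5.4}
$$

The last term is at most $\varepsilon$ if $t<t_i$, and at most $\varepsilon+\mu(\{t_i\})\le\rho<r$ if $t=t_i$. We can therefore continue the construction with

$$
u_\varepsilon(t_i):=P_{C(t_i)}\big(u_\varepsilon(t_i^-)\big).
$$

Put $\zeta_\varepsilon(t):=u_\varepsilon(t^-)-u_\varepsilon(t)$. This vector vanishes outside $\{t_1,\dots,t_p\}$, so all the sums below are finite. For every $t\in I$ we have

$$
u_\varepsilon(t)=u_0-\int_{T_0}^tf(s,u_\varepsilon(s))\,\mathrm ds-\sum_{s\le t}\zeta_\varepsilon(s). \tag{5.5}
$$

At $t=t_i$, the left-hand side of (5.4) equals $\|\zeta_\varepsilon(t_i)\|$. Hence, for every $t\in I$,

$$
d_{C(t)}(u_\varepsilon(t))\le\varepsilon,\qquad\|\zeta_\varepsilon(t)\|\le\rho,\qquad\sum_{s\in I}\|\zeta_\varepsilon(s)\|\le m(I). \tag{5.6}
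$$

Moreover, for every interval $J\subset I$,

$$
\sum_{t\in J}\|\zeta_\varepsilon(t)\|\le\varepsilon+\mu(J)+\int_J\|f(s,u_\varepsilon(s))\|\,\mathrm ds. \tag{5.7}
$$

To see this, add the first inequality of (5.4) over the nodes $t_j,\dots,t_l$ lying in $J\setminus\{T_0\}$. The interval $]t_{j-1},t_j[$ contributes at most $\varepsilon$, and $[t_j,t_l]\subset J$.

Finally, $\zeta_\varepsilon(t)$ is either zero or normal to $C(t)$ at $u_\varepsilon(t)$. Lemma 3.1 thus gives

$$
\langle\zeta_\varepsilon(t),y-u_\varepsilon(t)\rangle\le\|\zeta_\varepsilon(t)\|\Big(\frac{\|y-u_\varepsilon(t)\|^2}{2r}+d_{C(t)}(y)\Big)\qquad(t\in I,\ y\in\mathcal H). \tag{5.8}
$$

**Step 2. Uniform convergence.**

Let $0<\eta\le\varepsilon$ and set

$$
w:=u_\varepsilon-u_\eta,\qquad E:=\big(\|w\|^2+2r\varepsilon\big)^{1/2},\qquad a:=\tfrac12\big(\|\zeta_\varepsilon\|+\|\zeta_\eta\|\big)\le\rho .
$$

The Cauchy–Schwarz inequality in $\mathcal H\times\mathbb R$ gives $\langle w(t^-),w(t)\rangle+2r\varepsilon\le E(t^-)E(t)$. Combining this with (5.8) and the first bound in (5.6), we get

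$$
\begin{aligned}
E(t)^2-E(t^-)E(t)&\le\langle w(t)-w(t^-),w(t)\rangle\\
&=\langle\zeta_\varepsilon(t),u_\eta(t)-u_\varepsilon(t)\rangle+\langle\zeta_\eta(t),u_\varepsilon(t)-u_\eta(t)\rangle\\
&\le2a(t)\Big(\frac{\|w(t)\|^2}{2r}+\varepsilon\Big)=\frac{a(t)}r\,E(t)^2 .
\end{aligned}
$$

So, at each node of either subdivision,

$$
E(t)\le\Big(1+\frac{a(t)}{r-a(t)}\Big)E(t^-)\le\exp\Big(\frac{a(t)}{r-\rho}\Big)E(t^-).
$$

If $]s,t]$ contains no node, both mappings solve the differential equation on $[s,t]$, and (2.4) gives $E(t)\le E(s)\exp(\int_s^tk\,\mathrm d\lambda)$. We multiply these finitely many estimates. Since $E(T_0)=\sqrt{2r\varepsilon}$ and $\sum_ta(t)\le m(I)$, we obtain

$$
\|u_\varepsilon-u_\eta\|_\infty\le\sqrt{2r\varepsilon}\,\exp\Big(\int_Ik\,\mathrm d\lambda+\frac{m(I)}{r-\rho}\Big), \tag{5.9}
$$

where $\|\cdot\|_\infty$ is the supremum norm on $I$. Hence $u_\varepsilon$ converges uniformly to a mapping $u$ as $\varepsilon\downarrow0$. We have $u(T_0)=u_0$, and $u(t)\in C(t)$ for all $t$ by (5.6).

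**Step 3. Estimates for the limit.**

By (2.3), $f(\cdot,u_\varepsilon(\cdot))\to f(\cdot,u(\cdot))$ in $L^1(\lambda)$. Then (5.5) shows that, uniformly in $t$,

$$
\sum_{s\le t}\zeta_\varepsilon(s)\longrightarrow z(t):=u_0-u(t)-\int_{T_0}^tf(s,u(s))\,\mathrm ds. \tag{5.10}
$$

Put $\kappa:=\mu'+\|f(\cdot,u(\cdot))\|\lambda'$. By (5.7), for every interval $J\subset I$,

$$
\limsup_{\varepsilon\downarrow0}\sum_{t\in J}\|\zeta_\varepsilon(t)\|\le\int_J\kappa\,\mathrm d\nu . \tag{5.11}
$$

In particular, for $s\le t$,

$$
\|z(t)-z(s)\|\le\int_{]s,t]}\kappa\,\mathrm d\nu=\mu(]s,t])+\int_s^t\|f(\tau,u(\tau))\|\,\mathrm d\tau .
$$

Thus $z$ and $u$ are right continuous with bounded variation, and letting $s\uparrow t$ gives (5.2). The Radon–Nikodym theorem gives $\mathrm dz=\zeta\nu$ with $\|\zeta\|\le\kappa$. By the definition of $z$, the measure $\mathrm du$ then has a density, and

$$
u'+f(\cdot,u(\cdot))\lambda'=-\zeta\quad\nu\text{-a.e.}
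$$

This proves (5.3).

**Step 4. The limit is a solution.**

It remains to show that $\zeta(s)\in N(C(s);u(s))$ for $\nu$-a.e. $s$. Fix any $s$ at which (2.2) holds for both $\zeta$ and $\kappa$, and let $y\in C(s)$. With $J_\delta=[s,s+\delta]\cap I$, right continuity gives

$$
\omega(\delta):=\sup_{t\in J_\delta}\big(\mu(]s,t])+\|u(t)-u(s)\|\big)\longrightarrow0\quad\text{as }\delta\downarrow0,
$$

whether or not $s$ is an atom of $\mu$.

For $t\in J_\delta$, apply (5.8) to the point $y+u_\varepsilon(t)-u(s)$. By (5.1), its distance to $C(t)$ is at most $\omega(\delta)+\|u_\varepsilon-u\|_\infty$. Therefore

$$
\langle\zeta_\varepsilon(t),y-u(s)\rangle\le\|\zeta_\varepsilon(t)\|\Big(\frac{\|y-u(s)\|^2}{2r}+\omega(\delta)+\|u_\varepsilon-u\|_\infty\Big).
$$

Sum over $t\in J_\delta$ and let $\varepsilon\downarrow0$. The convergence in (5.10) is uniform, so left limits converge too, and $\sum_{t\in J_\delta}\zeta_\varepsilon(t)\to\mathrm dz(J_\delta)$. Together with (5.11), this yields

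$$
\Big\langle\int_{J_\delta}\zeta\,\mathrm d\nu,\;y-u(s)\Big\rangle\le\Big(\frac{\|y-u(s)\|^2}{2r}+\omega(\delta)\Big)\int_{J_\delta}\kappa\,\mathrm d\nu .
$$

Dividing by $\nu(J_\delta)$ and letting $\delta\downarrow0$, we find

$$
\langle\zeta(s),y-u(s)\rangle\le\frac{\kappa(s)}{2r}\|y-u(s)\|^2 .
$$

Since $y\in C(s)$ is arbitrary, (2.1) shows that $\zeta(s)\in N(C(s);u(s))$. This settles Case 1.

**Case 2.** Now let $f$ satisfy only the assumptions of the theorem. Put

$$
R:=\big(1+\|u_0\|+\mu(I)\big)\exp\Big(2\int_I\beta\,\mathrm d\lambda\Big),\qquad\chi(x):=\min\{1,(R+1-\|x\|)^+\},
$$

and $g(t,x):=\chi(x)f(t,x)$. By (i) at $u_0$ and by (ii), we have $\|f(t,\cdot)\|\le b(t):=R\beta(t)+2RL_{R+1}(t)$ on $(R+1)\mathbb B$. For $\|x\|\le\|y\|$, write

$$
g(t,x)-g(t,y)=\big(\chi(x)-\chi(y)\big)f(t,x)+\chi(y)\big(f(t,x)-f(t,y)\big).
$$

The first term vanishes unless $x\in(R+1)\mathbb B$, and the second vanishes unless both points lie in that ball. As $\chi$ is $1$-Lipschitz, $g$ satisfies (2.3) with $k=b+L_{R+1}$.

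Let $u$ be the solution which Case 1 provides for $g$. Since $u(t)\in C(t)$ and $\|g\|\le\|f\|$, integrating (5.3) and using (i) gives

$$
1+\|u(t)\|\le1+\|u_0\|+\mu(I)+2\int_{T_0}^t\beta(s)\big(1+\|u(s)\|\big)\,\mathrm ds .
$$

The mapping $u$ is bounded, so the classical Gronwall inequality gives $1+\|u(t)\|\le R$ on $I$. Hence $g(t,u(t))=f(t,u(t))$ for all $t$, and $u$ is a solution of $(\mathcal P)$ satisfying (5.2) and (5.3). $\square$

By (5.2), the next proposition applies to the solution just constructed. It therefore contains Corollary 5.2 of [1], whose argument we follow.

**Proposition 5.2.** *Under the assumptions of Theorem 5.1, let $u$ be a solution of $(\mathcal P)$, and let $t\in\,]T_0,T]$ satisfy $\|u(t)-u(t^-)\|\le r$. Then $u(t)=P_{C(t)}(u(t^-))$.*

*Proof.* Letting $s\uparrow t$ in $d_{C(t)}(u(s))\le\mu(]s,t])$ gives $d_{C(t)}(u(t^-))\le\mu(\{t\})<r$, so the projection is defined.

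We may suppose that $\xi:=u(t^-)-u(t)\ne0$. Then $t$ is an atom of $\nu$, so (4.1) holds at $t$ and $\lambda'(t)=0$. Thus $\xi=-\nu(\{t\})u'(t)\in N(C(t);u(t))$. For $y\in C(t)$, Lemma 3.1 and $\|\xi\|\le r$ give

$$
\|u(t^-)-y\|^2=\|\xi\|^2-2\langle\xi,y-u(t)\rangle+\|y-u(t)\|^2\ge\|\xi\|^2 .
$$

So $u(t)$ is the nearest point of $C(t)$ to $u(t^-)$. $\square$

## 6. Uniqueness

As usual, uniqueness comes from the hypomonotonicity of the normal cone. Since Proposition 5.2 already determines the jumps, a local argument is enough.

**Theorem 6.1.** *Under the assumptions of Theorem 5.1, for each $u_0\in C(T_0)$, problem $(\mathcal P)$ has exactly one solution with $\|u(t)-u(t^-)\|\le r$ for all $t\in\,]T_0,T]$. It satisfies (5.2), (5.3), and $u(t)=P_{C(t)}(u(t^-))$ on $]T_0,T]$.*

*Proof.* Only uniqueness remains to be shown. Let $u_1,u_2$ be two such solutions, both bounded by $\alpha$. Put $w:=u_1-u_2$ and $\zeta_i:=-u_i'-f(\cdot,u_i(\cdot))\lambda'$. Apply Lemma 3.1 to $\zeta_1(t)$ with $y=u_2(t)$, and to $\zeta_2(t)$ with $y=u_1(t)$. With (ii), this gives

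$$
\langle w,w'\rangle\le h\|w\|^2\quad\nu\text{-a.e.},\qquad h:=\frac{\|\zeta_1\|+\|\zeta_2\|}{2r}+L_\alpha\lambda'\in L^1(\nu).
$$

Let $s:=\sup\{t\in I:w=0\text{ on }[T_0,t]\}$. Then $w(s)=0$. This is clear if $s=T_0$; otherwise $w(s^-)=0$ and Proposition 5.2 applies.

Suppose that $s<T$, and choose $s_1\in\,]s,T]$ with $\int_{]s,s_1]}h\,\mathrm d\nu\le\frac14$. The function $(\sigma,\tau)\mapsto\langle w'(\sigma),w'(\tau)\rangle$ is symmetric, and it is nonnegative on the diagonal. Its integral over $]s,t]^2$ is therefore at most twice its integral over the part where $\sigma\le\tau$. By Fubini's theorem, this reads

$$
\|w(t)\|^2\le2\int_{]s,t]}\langle w(\tau),w'(\tau)\rangle\,\mathrm d\nu(\tau),
$$

which is an inequality of Moreau [13]. For $t\in\,]s,s_1]$, the right-hand side is at most $\frac12\sup_{[s,s_1]}\|w\|^2$. Hence $w=0$ on $[s,s_1]$, contradicting the definition of $s$. So $s=T$ and $u_1=u_2$. $\square$

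Under (1.1), estimate (5.2) shows that this solution satisfies $\sup_t\|u(t)-u(t^-)\|<r/2$. Theorem 6.1 of [1] follows.

## 7. Concluding remarks

The case of an interval $[T_0,\tau[$ with locally integrable $\beta$ and $L_\alpha$ ([1], Thm. 7.1) follows at once. By Theorem 6.1, the solutions constructed on the intervals $[T_0,T]$, $T<\tau$, extend one another. Any solution with jumps at most $r$ coincides with them.

For finite $r$, the condition $\rho_0<r$ in Theorem 6.1 cannot be relaxed to $\rho_0\le r$. Take $\mathcal H=\mathbb R$, $I=[0,1]$, $f=0$ and $u_0=0$. Let $C(t)=\mathbb R$ for $t<1$, let $C(1)=\mathbb R\setminus\,]-r,r[$, and let $\mu$ be the mass $r$ at $t=1$. A solution may then jump at time $1$ to either $r$ or $-r$.

Finally, under (2.3) and with $r$ finite, letting $\eta\downarrow0$ in (5.9) gives an explicit error bound of order $\sqrt\varepsilon$. This is the familiar order for catching-up schemes [3, 6, 14]. Here it holds in the presence of jumps, for every subdivision with the property in Lemma 3.2 and every $\varepsilon\le\rho-\rho_0$.
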